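# Gaussian projections are near-minimax for quantile regression over convex covariance classes

Claude

*Autonomous unpublished manuscript*

Projecting the covariates makes high-dimensional quantile regression cheaper, which raises the question of which projection to use. We answer it for every bounded set of coefficient vectors and every compact convex set of covariate second-moment matrices. The minimax mean squared approximation error of $s+4$ independent Gaussian columns, with optimized covariance, is at most twice that of all data-independent projections to $s$ dimensions. To the same accuracy, this error is characterized by the best ridge penalty with $s$ effective degrees of freedom. The factor two is asymptotically sharp, and convexity cannot be dropped. When the error density is bounded and the design is restricted only through its second moments, a similar comparison holds for small excess check risks, even against nonlinear fits to the projected covariates.

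**KEYWORDS**
effective dimension, minimax optimality, quantile regression, random projection, ridge penalty

## 1 | INTRODUCTION

Regression quantiles (Koenker & Bassett, 1978) are expensive to compute when the number $p$ of covariates is large. Zhou et al. (2021) replaced the covariates by $s$ random linear combinations and fitted a ridge-penalized quantile regression to them. They gave an upper bound on the risk without claiming tightness, compared Gaussian projection with subsampling by simulation, and asked about penalties that select variables. Behind these points lies one question: given what is known about the design and the coefficients, what is the best projection, and how accurate can it be? Sparse matrices (Achlioptas, 2003), subsampling or specially designed dependent columns might be expected to do far better than a Gaussian matrix on structured models.

We show that they cannot, provided the second-moment matrix ranges over a compact convex set. The coefficient set can be any bounded set. From any data-independent projection of dimension $s$ we extract one ridge penalty. It has at most $s$ effective degrees of freedom under every admissible design, and its worst-case regularized error is at most about twice the worst-case error of the projection. A Gaussian matrix with $s+4$ columns then attains this error. A version of the result needs the original projection to succeed only with some positive probability, and this lets us pass to the check loss. If the model class is invariant under permutations and sign changes of the covariates, independent $N(0,1)$ entries suffice and the error has a closed form.

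Upper bounds for particular random subspaces are available for least squares (Maillard & Munos, 2012) and for Lipschitz losses (Della Vecchia et al., 2021; Wang & Feng, 2024). Lacotte and Pilanci (2022) also give lower bounds for particular embeddings. It is well known that a Gaussian projection acts like ridge shrinkage (Thanei et al., 2017; Dereziński et al., 2020; Jacot et al., 2020). Our contribution is the converse, for every projection and uniformly over a class of designs.

The closest optimality result is that of Epperly and Webber (2026), who identify minimax embeddings for sketched least squares and the randomized singular value decomposition. Their families of inputs are rotation invariant, whereas ours need have no symmetry. Kamath et al. (2020) introduced the least number of random features needed for a general function class and bounded it from above and below. Lee and Shraibman (2009) related the approximate rank of a sign matrix to a factorization norm, up to polynomial factors.

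## 2 | RANDOM PROJECTION METHOD

Let $y=x^\top\beta_0+\epsilon$ with $x\in\mathbb R^p$ and $P(\epsilon\le0\mid x)=\tau\in(0,1)$. Write $\rho_\tau(u)=u(\tau-I\{u\le0\})$, $\Sigma=E[xx^\top]$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. It is known in advance that $\Sigma\in\mathcal S$ and $\beta_0\in\mathcal B$.

A *projection of size* $s>0$ is a random matrix $S$ with $p$ rows and $E\,\mathrm{rank}(S)\le s$. It is independent of the data, but its law may depend on $\mathcal S$ and $\mathcal B$ in any way. We call it *Gaussian* if its columns are independent copies of a centred normal vector. Whatever loss and penalty produce an estimator $S\tilde\alpha$, its risk $\|S\tilde\alpha-\beta_0\|_\Sigma^2$ is at least $\mathrm{err}(S;\Sigma,\beta_0)$, where

$$\mathrm{err}(S;\Sigma,\beta)=\min_\alpha\|\beta-S\alpha\|_\Sigma^2 .$$

Define

$$e_s=\inf_S\ \sup_{\Sigma\in\mathcal S,\ \beta\in\mathcal B}E\,\mathrm{err}(S;\Sigma,\beta),$$

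with the infimum over all projections of size $s$. Let $e_m^G$ be the same infimum over Gaussian projections with $m$ columns.

For $0<\theta\le1$, we call $S$ *$(t,\theta)$-accurate* if for each $(\Sigma,\beta)\in\mathcal S\times\mathcal B$ there is a random variable $\omega\in[0,1]$ with

$$E\omega=\theta,\qquad E[\omega\,\mathrm{err}(S;\Sigma,\beta)]\le\theta t .$$

By conditioning, $\omega$ may be taken to be a function of $S$. For $\theta=1$ this says that the mean error is at most $t$. For general $\theta$ it holds whenever $P(\mathrm{err}\le t)\ge\theta$ for every pair $(\Sigma,\beta)$.

For a ridge penalty $b^\top Qb$ with $Q\succ0$, put

$$D(\Sigma,Q)=\mathrm{tr}\{\Sigma(\Sigma+Q)^{-1}\}=p-\mathrm{tr}\{Q(\Sigma+Q)^{-1}\}.$$

The two expressions show that $D$ is convex in $Q$ and concave in $\Sigma$. Let

$$\mathrm{df}(Q)=\sup_{\Sigma\in\mathcal S}D(\Sigma,Q),\qquad W(Q)=\sup_{\Sigma\in\mathcal S,\ \beta\in\mathcal B}\ \min_b\{\|\beta-b\|_\Sigma^2+b^\top Qb\},$$

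and $w_d=\inf\{W(Q):\mathrm{df}(Q)\le d\}$. We use the following assumptions.

**Assumption (A).** $\mathcal S$ is compact and convex and contains a positive definite matrix $\Sigma_0$. The set $\mathcal B$ is bounded.

**Assumption (B).** Given $x$, the error $\epsilon$ has a density bounded by $M$.

**Assumption (C).** This density is at least $f_0>0$ on $[-a_0,a_0]$ for some $a_0>0$, and $E|x^\top v|^3\le L\|v\|_\Sigma^3$ for all $v$.

Convexity holds when $\mathcal S$ is described by bounds on the variances, the trace, the largest eigenvalue or the support of $x$. The existence of $\Sigma_0$ costs nothing, since a common null space can be removed. Assumption (B) is the one used by Zhou et al. (2021). Assumption (C) is a local substitute for their global quadratic growth condition, which a Lipschitz loss cannot satisfy. It is needed only for the sampling error.

**Theorem 1.** *Suppose (A) holds.*

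*(i) Let $S$ be a $(t,\theta)$-accurate projection of size $s$. For every $d\ge s/\theta$ and $t'>t$ there is $Q\succ0$ with*

$$\mathrm{df}(Q)\le d,\qquad W(Q)\le\Big(1+\frac{s}{\theta d}\Big)t'.$$

*If $\mathcal S$ and $\mathcal B$ are invariant under a finite group of orthogonal transformations, $Q$ can be chosen invariant too.*

*(ii) If $\mathrm{df}(Q)\le m-4$, then $m$ independent $N(0,Q^{-1})$ columns have mean error at most $W(Q)$ on all of $\mathcal S\times\mathcal B$.*

*Consequently, for integers $s\ge1$ and $m\ge s+4$,*

$$e^G_{s+4}\le w_s\le2e_s,\qquad e_m^G\le\Big(1+\frac s{m-4}\Big)e_s .$$

The second theorem concerns the excess check risk $\mathcal E(f)=E[\rho_\tau(y-f(x))-\rho_\tau(\epsilon)]$. Let $\mathcal P$ contain all laws of $(x,y)$ in the model that satisfy $\Sigma\in\mathcal S$, $\beta_0\in\mathcal B$ and (B).

**Theorem 2.** *Suppose (A) holds.*

*(i) Consider any predictor $\hat h(S^\top x)$, where $S$ has size $s$ and the function $\hat h$ is built in any way from $S$ and a training sample. Suppose its worst-case mean excess check risk over $\mathcal P$ is less than $\varepsilon$, and that*

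$$\theta:=1-\frac{\sqrt{2M\varepsilon}}{\min(\tau,1-\tau)}>0 .$$

*For each integer $m\ge s/\theta+4$ there is $Q\succ 0$, with $\mathrm{df}(Q)\le m-4$ and $W(Q)\le4\varepsilon/(M\theta)$, such that a matrix $S_Q$ of $m$ independent $N(0,Q^{-1})$ columns satisfies*

$$\sup_{\mathcal P}\ E\inf_\alpha\mathcal E(x\mapsto x^\top S_Q\alpha)\le\frac\varepsilon\theta\Big(1+\frac s{\theta(m-4)}\Big).$$

*(ii) Let $\mathrm{df}(Q)\le m-4$. From $n$ independent observations of a law in $\mathcal P$ satisfying (C), compute*

$$\hat\beta=\arg\min_\beta\sum_{i=1}^n\rho_\tau(y_i-x_i^\top\beta)+n\beta^\top Q\beta,\qquad\tilde\alpha\in\arg\min_\alpha\sum_{i=1}^n\rho_\tau(y_i-x_i^\top S_Q\alpha).$$

*For $\delta\in(0,1)$ there is $C$, depending only on $\delta,M,f_0,a_0,L$, with the following property. If $W(Q)+m/n\le1/C$, then each of $\|\hat\beta-\beta_0\|_\Sigma^2$ and $\|S_Q\tilde\alpha-\beta_0\|_\Sigma^2$ is at most $C\{W(Q)+m/n\}$ with probability at least $1-\delta$.*

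The regularized error is concave in $Q$, so a minimax theorem cannot be applied to it directly. We therefore proceed in two stages. Lemma 2 fixes a shrunken version $b$ of each $\beta$ that serves all designs. The conditions remaining on $Q$ are then convex, and Lemma 3 solves them. Both stages use the following form of the minimax theorem of Fan (1953).

**Lemma 1.** *Let $\mathcal F$ be a family of continuous functions on a compact metric space. Suppose every convex combination of two members is pointwise at least as large as some member. If $\inf_{F\in\mathcal F}\int F\,d\nu\le0$ for every probability measure $\nu$, then $\inf_{F\in\mathcal F}\max F\le0$.*

*Proof of Lemma 1.* Otherwise, for some $\eta>0$, the convex set $\{h:h\ge F\text{ for some }F\in\mathcal F\}$ is disjoint from the open convex set $\{h:\max h<\eta\}$. A functional separating them is positive. After normalization it is a probability measure with $\int F\,d\nu\ge\eta$ for all $F\in\mathcal F$, a contradiction. □

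In the next two lemmas, $S$ is as in Theorem 1(i) and $t_1>t$. For $G\succ0$ let

$$H_G=E[S(S^\top GS)^+S^\top].$$

Then $\mathrm{tr}(GH_G)=E\,\mathrm{rank}(S)\le s$.

**Lemma 2.** *For each $\beta\in\mathcal B$ there is a vector $b$ such that*

$$\|\beta-b\|_\Sigma^2\le t_1\quad\text{for all }\Sigma\in\mathcal S,\tag{1}$$

*and*

$$\theta(z^\top b)^2\le(z^\top H_Gz)(b^\top Gb+t_1)\tag{2}$$

*for all $z\in\mathbb R^p$ and all $G$ with $0\prec G\preceq\Sigma$ for some $\Sigma\in\mathcal S$.*

*Proof of Lemma 2.* We use a change of density, in the manner of the factorization theorems of Maurey (1974). Consider pairs $(\omega,v)$ of functions of $S$, where $0\le\omega\le1$, $E\omega=\theta$, and $v$ is bounded and lies in the range of $S$. To each pair associate

$$F(\Sigma)=E[\omega\|\beta-v\|_\Sigma^2]-\theta t .$$

Given two pairs and $c\in[0,1]$, set

$$\omega=c\omega_1+(1-c)\omega_2,\qquad v=\{c\omega_1v_1+(1-c)\omega_2v_2\}/\omega,$$

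with $v=0$ where $\omega=0$. Convexity of the squared norm gives $F\le cF_1+(1-c)F_2$.

Since $F$ is affine, its integral against a probability measure on $\mathcal S$ is its value at the mean $\Sigma\in\mathcal S$. Let $\Sigma_\delta=(1-\delta)\Sigma+\delta\Sigma_0$. Take the weight $\omega$ that accuracy provides at $(\Sigma_\delta,\beta)$, and let $v$ be the $\Sigma_\delta$-orthogonal projection of $\beta$ onto the range of $S$. Then $F(\Sigma)\le\theta t\delta/(1-\delta)$, and $\delta>0$ is arbitrary. Lemma 1 therefore gives one pair with

$$E[\omega\|\beta-v\|_\Sigma^2]\le\theta t_1\quad\text{for all }\Sigma\in\mathcal S .$$

Put $b=E[\omega v]/\theta$. The bias-variance decomposition gives

$$\|\beta-b\|_\Sigma^2+\theta^{-1}E[\omega\|v-b\|_\Sigma^2]\le t_1 .$$

This proves (1). For $G\preceq\Sigma$ it also gives $E[\omega\|v\|_G^2]\le\theta(b^\top Gb+t_1)$. Because $v$ lies in the range of $S$,

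$$(z^\top v)^2\le z^\top S(S^\top GS)^+S^\top z\ \|v\|_G^2 .$$

The Cauchy-Schwarz inequality and $\omega\le1$ now yield $\theta^2(z^\top b)^2\le(z^\top H_Gz)\,E[\omega\|v\|_G^2]$, which proves (2). □

**Lemma 3.** *Let $\mathcal T$ be a nonempty compact set of vectors satisfying (2). Let $d\ge s/\theta$ and $\gamma=s/(\theta d)$. For every $\eta>0$ there is $Q\succ0$ with $\mathrm{df}(Q)\le d$ and $b^\top Qb\le\gamma t_1+\eta$ for all $b\in\mathcal T$.*

*Proof of Lemma 3.* First fix $\Sigma\in\mathcal S$ and a probability measure on $\mathcal T$ with second-moment matrix $B$. We claim that the inequalities

$$D(\Sigma,Q)\le d,\qquad\mathrm{tr}(QB)\le\gamma t_1\tag{3}$$

can be satisfied by some $Q\succ0$ up to an arbitrarily small error.

Concavity gives $D(\Sigma,Q)\le D(\Sigma_\delta,Q)/(1-\delta)$, so we may assume $\Sigma\succ0$. Conditions (2) and (3) keep their form under a change of basis. We may thus take $\Sigma=I$ and $B=\mathrm{diag}(\ell_j^2)$ with $\ell_j\ge0$. If $\mathrm{rank}(B)\le d$, take $Q$ very small on the range of $B$ and very large on its null space.

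Otherwise choose $h>0$ so that $\mu_j=\min(\ell_j,h)$ satisfies $\sum_j\mu_j=dh$. This thresholding is the one that appears in minimum-variance unbiased low-rank approximation (Benzing et al., 2019). Define diagonal matrices by

$$G_{jj}=\mu_j^2/\ell_j^2,\qquad A_{jj}=\mu_j/\ell_j^2,$$

with $G_{jj}=1$ and $A_{jj}=0$ when $\ell_j=0$. Then $0\prec G\preceq I$ and $ABA\preceq G$. Apply (2) with $z=Ab$, take square roots, and integrate over $b$. By the Cauchy-Schwarz inequality,

$$\theta\{\mathrm{tr}(AB)\}^2\le\mathrm{tr}(H_GABA)\{\mathrm{tr}(GB)+t_1\}\le s\Big(\sum_j\mu_j^2+t_1\Big).$$

As $\mathrm{tr}(AB)=dh$, this says $dh^2\le\gamma(\sum_j\mu_j^2+t_1)$.

Let $Q$ be diagonal with $Q_{jj}=h/\mu_j-1\in[0,\infty]$. Then $D(I,Q)=\sum_j\mu_j/h=d$. Since $\gamma\le1$,

$$\mathrm{tr}(QB)=\sum_j(h\mu_j-\mu_j^2)=dh^2-\sum_j\mu_j^2\le\gamma t_1 .$$

Infinite entries occur only where $\ell_j=0$. Replacing zero and infinite entries by small and large positive numbers proves the claim.

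Now work on the disjoint union of $\mathcal S$ and $\mathcal T$, with

$$F_Q(\Sigma)=D(\Sigma,Q)-d,\qquad F_Q(b)=b^\top Qb-\gamma t_1 .$$

These functions are convex in $Q$. For any probability measure $\nu$ on the union, apply (3) to its conditional mean on $\mathcal S$ and its conditional second moment on $\mathcal T$. Concavity of $D$ in $\Sigma$ gives $\inf_Q\int F_Q\,d\nu\le0$. By Lemma 1, for each $\delta>0$ some $Q$ has $\max F_Q\le\delta$.

Finally, fix a multiple $Q_0$ of the identity with $\mathrm{df}(Q_0)\le d/2$. Replace $Q$ by $(1-2\delta/d)Q+(2\delta/d)Q_0$. Convexity gives $\mathrm{df}\le d$, and the bound on $\mathcal T$ holds once $\delta$ is small. □

The last lemma is a one-sided, finite-sample form of the approximation of Dereziński et al. (2020). It needs no condition on the spectrum beyond its effective dimension.

**Lemma 4.** *Let $P_m$ be the orthogonal projector onto the span of $m$ independent $N(0,K)$ vectors. If $\mathrm{tr}\{K(I+K)^{-1}\}\le m-4$, then $E(I-P_m)\preceq(I+K)^{-1}$.*

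*Proof of Lemma 4.* We may take $K=\mathrm{diag}(\sigma_j)$ with all $\sigma_j>0$. By sign symmetry $EP_m$ is diagonal. For independent standard normal $g_0,g_1,\ldots\in\mathbb R^m$, define

$$Y_m(\sigma)=\min\Big\{\sum_{j\ge1}\sigma_j(g_j^\top\alpha)^2:\ g_0^\top\alpha=1\Big\},\qquad y_m(\sigma)=EY_m(\sigma).$$

Write $\sigma^{-j}$ for $\sigma$ with its $j$th entry deleted. We have

$$(I-P_m)_{jj}=\min_\alpha\Big\{(1-\sqrt{\sigma_j}\,g_j^\top\alpha)^2+\sum_{i\ne j}\sigma_i(g_i^\top\alpha)^2\Big\}.$$

Minimizing first with $g_j^\top\alpha$ fixed shows that this has the law of $Y/(Y+\sigma_j)$, where $Y=Y_m(\sigma^{-j})$. By Jensen's inequality,

$$E(I-P_m)_{jj}\le\frac{y_m(\sigma^{-j})}{y_m(\sigma^{-j})+\sigma_j}.\tag{4}$$

Next rotate $g_0$ onto the first axis. Then $Y_m(\sigma)$ is the squared distance of one $N(0,K)$ vector from the span of $m-1$ others, divided by an independent $\chi_m^2$ variable. Hence

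$$(m-2)\,y_m(\sigma)=\sum_j\sigma_jE(I-P_{m-1})_{jj}.\tag{5}$$

Put $\pi_j=\sigma_j/(1+\sigma_j)$, $q_j=1-\pi_j$, $d=\sum_j\pi_j$ and $u=\sum_j\pi_jq_j$. By (4), it suffices to prove for every finite sequence $\sigma$ that $d\le m-4$ implies $y_m(\sigma)\le1$. We use induction on $m$. For $m=4$ the sequence is empty. For $m\ge5$ there are two cases.

*Case $u\le1$.* Here the head-and-tail argument of Halko et al. (2011) is enough. Since $\min(1,\sigma_j)\le\pi_j+2\pi_jq_j$, we have $k+R\le m-2$, where $k$ counts the $\sigma_j\ge1$ and $R$ is the sum of the others. Project $g_0$ onto the orthogonal complement of the corresponding $k$ vectors $g_j$, call the result $\tilde g$, and take $\alpha=\tilde g/\|\tilde g\|^2$. This gives $y_m=0$ if $R=0$, and $y_m\le R/(m-k-2)\le1$ otherwise.

*Case $u>1$.* Set

$$\kappa_j=\frac{u-\pi_jq_j}{u-1+\pi_j^2}=1+\frac{q_j}{u-1+\pi_j^2}.$$

For any $\kappa>0$,

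$$\frac{\sigma_i}{\sigma_i+\kappa}=\min_c\Big\{c^2+\frac{\sigma_i(1-c)^2}\kappa\Big\}\le\pi_i^2+\frac{\pi_iq_i}\kappa .$$

Therefore

$$\sum_{i\ne j}\frac{\sigma_i}{\sigma_i+\kappa_j}\le d-u-\pi_j^2+\frac{u-\pi_jq_j}{\kappa_j}=d-1\le m-5 .$$

The induction hypothesis, applied to $\sigma^{-j}/\kappa_j$, gives $y_{m-1}(\sigma^{-j})\le\kappa_j$. By (4) and (5),

$$(m-2)y_m(\sigma)\le\sum_j\frac{\sigma_j\kappa_j}{\sigma_j+\kappa_j}=\sum_j\Big(\pi_j+\frac{\pi_j^2q_j}{u-1+\pi_j^2+q_j^2}\Big)\le d+\frac u{u-1/2}\le m-2 .\qquad\square$$

*Proof of Theorem 1.* Choose $t_1\in(t,t')$. By (1) with $\Sigma=\Sigma_0$, the vectors provided by Lemma 2 lie in a closed Euclidean ball about the origin. Let $\mathcal T$ consist of all vectors in that ball that satisfy (2). Lemma 3 with $\eta=t'-t_1$ gives $\mathrm{df}(Q)\le d$ and

$$W(Q)\le t_1+\gamma t_1+\eta\le(1+\gamma)t'.$$

In the invariant case, first replace $S$ by $US$, with $U$ independent of $S$ and uniform on the group. Size and accuracy are preserved. For each group element $U$ we now have $H_{UGU^\top}=UH_GU^\top$, so $\mathcal T$ is invariant. The conclusions of Lemma 3 are then convex and invariant conditions on $Q$, and they hold for the group average of $Q$.

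For (ii), let $K=\Sigma^{1/2}Q^{-1}\Sigma^{1/2}$ and $z=\Sigma^{1/2}\beta$. The columns of $\Sigma^{1/2}S_Q$ are $N(0,K)$, and $\mathrm{tr}\{K(I+K)^{-1}\}=D(\Sigma,Q)$. Lemma 4 gives

$$E\,\mathrm{err}(S_Q;\Sigma,\beta)\le z^\top(I+K)^{-1}z=\min_b\{\|\beta-b\|_\Sigma^2+b^\top Qb\}.$$

The final inequalities follow by taking $\theta=1$ and $d=s$ or $d=m-4$. □

*Proof of Theorem 2.* Put $\Delta=f(x)-x^\top\beta_0$. The identity of Knight (1998) and (B) give

$$\mathcal E(f)=E\int_0^\Delta\{P(\epsilon\le z\mid x)-\tau\}\,dz\le\frac M2E\Delta^2 .\tag{6}$$

Let $\psi_a(u)=\int_0^{|u|}\min(z,a)\,dz$, which is at least $u^2/(2+|u|/a)$. If a random variable $Z$ has $EZ^2=r^2$ and $E|Z|^3\le Lr^3$, the Cauchy-Schwarz inequality gives

$$E\psi_a(Z)\ge\frac{r^2}{2+Lr/a}.\tag{7}$$

For (i), fix $(\Sigma,\beta_0)$. Take $x\sim N(0,\Sigma)$ and an independent $\epsilon$ uniform on $[-\tau/M,(1-\tau)/M]$. This law is in $\mathcal P$. The identity in (6) gives $\mathcal E(f)\ge ME\psi_a(\Delta)$ with $a=\min(\tau,1-\tau)/M$.

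Condition on $S$, the training sample and $S^\top x$. Then $\Delta$ is normal with variance $\mathrm{err}=\mathrm{err}(S;\Sigma,\beta_0)$. Since $\psi_a$ is even and convex, centring $\Delta$ cannot increase $E\psi_a(\Delta)$. Hence (7) with $L=2$ gives

$$\mathcal E\ge\frac M2\,\omega_0\,\mathrm{err},\qquad\omega_0=\frac1{1+\sqrt{\mathrm{err}}/a}.$$

Let $\varepsilon_0<\varepsilon$ be the worst-case mean excess risk of the predictor. Then $E[\omega_0\,\mathrm{err}]\le2\varepsilon_0/M$, and

$$1-E\omega_0=E[\omega_0\sqrt{\mathrm{err}}]/a\le\sqrt{2\varepsilon/M}\,/a=1-\theta .$$

The weight $\omega=\theta\omega_0/E\omega_0$ shows that $S$ is $(t,\theta)$-accurate with $t=2\varepsilon_0/(M\theta)$. Apply Theorem 1 with $t'=2\varepsilon/(M\theta)$ and $d=m-4$, and then use (6).

Part (ii) is a standard localization argument, as in Belloni and Chernozhukov (2011). Let $(V,Q')$ be either $(\mathbb R^p,Q)$ or $(\mathrm{range}(S_Q),0)$, and condition on $S_Q$. Let $b$ minimize

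$$J(v)=\|v-\beta_0\|_\Sigma^2+v^\top Q'v$$

over $V$, so that $J(v)=J(b)+\|v-b\|_{\Sigma+Q'}^2$ on $V$. With probability at least $1-\delta/2$ we have $J(b)\le2W(Q)/\delta$. This follows from the definition of $W$ in the first case, and from Theorem 1(ii) and Markov's inequality in the second.

Set $R^2=C_1\{W(Q)+m/n\}$ with $C_1\ge2/\delta$. On the sphere $\{v\in V:\|v-b\|_{\Sigma+Q'}=R\}$ we have $R^2\le J(v)\le2R^2$. Taking $C$ large relative to $C_1$ ensures $2R^2\le(a_0/L)^2$. By (C) and (7), the penalized excess risk on the sphere is then at least $\min(f_0/3,1)R^2$. By (6), its value at $b$ is at most $\max(M/2,1)J(b)$.

Consider the supremum, over the corresponding ball, of the population minus the empirical loss increment from $b$. By symmetrization and contraction (Ledoux & Talagrand, 1991), its mean is at most $2R\sqrt{m/n}$. Here we use $D(\Sigma,Q)\le m$ in the first case and $\dim V\le m$ in the second. With probability at least $1-\delta/2$, the supremum is at most $4R\sqrt{m/n}/\delta$.

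For large $C_1$, the empirical objective is thus larger everywhere on the sphere than at $b$. By convexity every minimizer lies inside the ball, where $J\le2R^2$. □

**Remark 1.** Theorem 1 turns success with probability $\theta$ into a bound on the mean error, using about $s/\theta$ columns. This many are necessary. Take $\mathcal S=\{I\}$ and let $\mathcal B$ be the standard basis. Sampling $s$ covariates gives zero error with probability $\theta=s/p$. Any projection with $m<p$ columns has worst-case mean error at least $1-m/p$.

**Remark 2.** The set $\mathcal B$ may consist of sparse vectors or be a bounded sublevel set of a nonconvex penalty. Suppose some method projects to $s$ dimensions, applies any penalty, and has risk at most $t$ with probability at least $1/2$ throughout $\mathcal S\times\mathcal B$. Under (A) to (C), one fixed quantile ridge regression then has risk $O_p(t+s/n)$, provided $t+s/n$ is small. Up to constants, a selection penalty used after projection can therefore improve only the sampling term $s/n$.

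**Remark 3.** Theorem 1 also covers nonlinear random features on a finite domain $\{1,\ldots,p\}$. A function is a vector $\beta$, a feature map is a matrix $S$, and an input distribution is a diagonal $\Sigma$. Suppose $s$ random features have worst-case mean squared error below $t$, over a bounded function class and a closed convex set of distributions. Then one deterministic kernel $Q^{-1}$ has effective dimension at most $s$ and regularized error at most $2t$ under all these distributions. Moreover, $s+4$ paths of the associated Gaussian process attain error $2t$. For the squared loss on finite domains, this characterizes the probabilistic dimension complexity of Kamath et al. (2020), up to four features and a factor two in the error.

## 3 | EXAMPLES

For classes that treat all covariates alike, the ordinary Gaussian matrix is nearly optimal and its error is explicit. Put

$$T=\max_{\Sigma\in\mathcal S}\mathrm{tr}\,\Sigma,\qquad\lambda_s=T\Big(\frac1s-\frac1p\Big),\qquad R(\lambda)=\sup_{\Sigma\in\mathcal S,\ \beta\in\mathcal B}\lambda\,\beta^\top\Sigma(\Sigma+\lambda I)^{-1}\beta .$$

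**Corollary 1.** *Suppose (A) holds and $\mathcal S,\mathcal B$ are invariant under signed permutations of the coordinates. For integers $1\le s<p$ we have $e_s\ge R(\lambda_s)/2$. A $p\times(s+4)$ matrix of independent $N(0,1)$ entries has worst-case mean error at most $R(\lambda_s)$.*

*Proof of Corollary 1.* The invariant penalties are $Q=\lambda I$, and $W(\lambda I)=R(\lambda)$ is nondecreasing. The group average of $\Sigma$ is $(\mathrm{tr}\,\Sigma/p)I\in\mathcal S$, so concavity gives $\mathrm{df}(\lambda I)=pT/(T+p\lambda)$. This is at most $s$ exactly when $\lambda\ge\lambda_s$. Apply Theorem 1. □

Symmetry alone would not give this result, since the range of a subsampling matrix also has an invariant law.

As an application, let $N$ be a penalty norm invariant under signed permutations, with $N(\beta)\ge\|\beta\|_2$ and equality at coordinate vectors. Let $\mathcal B$ be its unit ball. Let $\mathcal S$ consist of the second-moment matrices of laws on the dual unit ball. Then

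$$T=\max_{\beta\ne0}N(\beta)^2/\|\beta\|_2^2,\qquad R(\lambda)=\lambda/(1+\lambda).$$

The upper bound on $R$ follows by taking $b=\beta/(1+\lambda)$ in the definition of $W$. Equality holds when $x$ and $\beta$ are the same coordinate vector. Thus, for $s\le p/2$, both bounds in Corollary 1 have order $\min(1,T/s)$.

| Penalty norm | $T$ |
|---|---|
| Ridge, $\lVert\beta\rVert_2$ | $1$ |
| Elastic-net type, $(1-\zeta)\lVert\beta\rVert_2+\zeta\lVert\beta\rVert_1$ with $0\le\zeta\le1$ | $(1-\zeta+\zeta\sqrt p)^2$ |
| Bridge, $\lVert\beta\rVert_q$ with $1<q<2$ | $p^{2/q-1}$ |
| Lasso, $\lVert\beta\rVert_1$ | $p$ |

The next two examples show that the factor in Theorem 1 is asymptotically sharp and that convexity is needed.

**Theorem 3.** *(i) For integers $m\ge s\ge5$ there are a dimension $p$ and sets satisfying (A) with*

$$e_s\le\frac1{s-1},\qquad e_m^G\ge\Big(1-\frac2{\sqrt m}\Big)\Big(\frac1{s-1}+\frac1m\Big).$$

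*Hence the factor $1+s/(m-4)$ is asymptotically best possible as $s\to\infty$ with $m/s$ bounded.*

*(ii) For all integers $s,m\ge1$ there is an example with $e_{2s}\le1/s$ and $e_m^G\ge1/2$, in which $\mathcal S$ is a union of two sets satisfying (A).*

*Proof of Theorem 3.* Write $\mathbf e_j$ for the coordinate vectors. We begin with a lower bound for a matrix $S$ of $m$ independent $N(0,\Gamma)$ columns, with $\Gamma$ arbitrary.

For a block $A$ of $k$ coordinates, let $c_A$ be the $r$th largest eigenvalue of $\Gamma_{AA}$. Let $\Pi_A$ project onto $r$ leading eigenvectors of $\Gamma_{AA}$. Some $j=j(A)$ in $A$ has $\|\Pi_A\mathbf e_j\|^2\le r/k$. Let $x_A$ be the unit vector along $\mathbf e_j-\Pi_A\mathbf e_j$. Then $(x_A^\top\mathbf e_j)^2\ge1-r/k$ and $E\|S^\top x_A\|^2\le mc_A$.

Fix $\eta\in(0,1)$. If $r$ and $k/r$ are large, depending only on $m$ and $\eta$, then for any two blocks $A,B$ and weights $0<u_1\le1$, $u_2>0$,

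$$E\min_\alpha\Big\{u_1\big(x_A^\top\mathbf e_j-x_A^\top S\alpha\big)^2+\frac{u_2}r\|\Pi_BS\alpha\|^2\Big\}\ge\Big(\frac1{u_1}+\frac{mc_A}{u_2c_B}\Big)^{-1}-\eta .\tag{8}$$

Here $0/0=0$, and the cases $c_A=0$ or $c_B=0$ are immediate. Otherwise, in its eigenbasis $\Pi_BS$ has $r$ independent rows whose entries have variance at least $c_B$. By the law of large numbers, with probability at least $1-\eta/3$,

$$\|\Pi_BS\alpha\|^2\ge(1-\eta/3)\,rc_B\|\alpha\|^2\quad\text{for all }\alpha .$$

On this event, if $r/k\le\eta/3$, the minimum in (8) is at least

$$(1-\eta/3)^2\Big(\frac1{u_1}+\frac{\|S^\top x_A\|^2}{u_2c_B}\Big)^{-1}.$$

The last factor is at most one, so Jensen's inequality gives (8).

*The class in (i).* Put $t=1/(s-1)$. Arrange blocks in a tree with $h$ levels. Each block has $k$ main and $k$ auxiliary coordinates. Each main coordinate $j$ above the last level has its own child block $B(j)$. Let $I_A$ be the projector onto the auxiliary coordinates of $A$.

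Let $\mathcal S$ be the convex hull of the matrices $xx^\top+I_A$, where $A$ is a block and $x$ is a unit vector on its main coordinates. Let $\mathcal B$ contain $\mathbf e_j+\sqrt t\,\mathbf e_l$ for every main $j$ above the last level and every auxiliary $l$ in $B(j)$. For main $j$ in the last level, let it contain $\mathbf e_j$. Assumption (A) holds.

*A projection with error $t$.* Give the auxiliary coordinates zero rows. Give the main coordinates of the root independent uniform unit rows $z_i\in\mathbb R^s$. Recursively, draw the rows of the main coordinates of $B(j)$ independently and uniformly from the unit sphere of $z_j^\perp$.

For $\beta$ with main coordinate $j$, take $\alpha=z_j$. The residual $\beta-S\alpha$ vanishes at $j$ and equals $-z_i^\top z_j$ at every other main coordinate $i$. These entries are uncorrelated, because changing the sign of one row preserves the joint law.

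Each entry has second moment at most $t$. Indeed, one of $i,j$ is not an ancestor of the other. Given all rows outside its subtree, its row is uniform on the unit sphere of a space of dimension at least $s-1$.

Thus the mean error under $xx^\top+I_A$ is at most $t$ when $A\ne B(j)$. When $A=B(j)$, the main entries vanish and the auxiliary entry contributes $t$. Linearity in $\Sigma$ gives $e_s\le t$.

*Gaussian projections.* Apply the notation of (8) to the main coordinates. Follow the path from the root $A_1$ given by $A_{i+1}=B(j(A_i))$. We use matrices of the form

$$\Sigma=u(x_Ax_A^\top+I_A)+(1-u)(\Pi_B/r+I_B)\in\mathcal S .$$

Suppose first that $c_{A_i}\le(1+\eta)c_{A_{i+1}}$ for some $i$. Take $A=A_i$, $B=A_{i+1}$ and $u=1/(1+\sqrt m)$. The auxiliary rows of $B$ form a matrix of rank at most $m$. So for some auxiliary $l$ in $B$, the mean squared distance of $\mathbf e_l$ from the range of that matrix is at least $1-m/k$. By (8), the mean error at $\beta=\mathbf e_{j(A)}+\sqrt t\,\mathbf e_l$ is at least

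$$\frac1{(1+\eta)(1+\sqrt m)^2}-\eta+\frac{\sqrt m}{1+\sqrt m}\Big(1-\frac mk\Big)t .$$

For small $\eta$ and large $k$ this exceeds $(1-2/\sqrt m)(t+1/m)$.

Otherwise $c_{A_h}<(1+\eta)^{1-h}c_{A_1}$. Choose $h$ in advance so that $m(1+\eta)^{1-h}\le\eta$. Take $A=A_h$, $B=A_1$, $u=1/2$ and $\beta=\mathbf e_{j(A)}$. Now (8) gives mean error at least $1/(2+2\eta)-\eta$. For small $\eta$ this exceeds $t+1/m$, which is at most $9/20$. This proves (i).

*Part (ii).* Take two blocks $A,B$ of $k$ coordinates, and let $\mathcal B$ be the standard basis. Let $\mathcal S_1$ contain the positive semidefinite block-diagonal matrices with $\mathrm{tr}\,\Sigma_{AA}\le1$ and $\Sigma_{BB}\preceq I/s$. Define $\mathcal S_2$ by exchanging the blocks, and put $\mathcal S=\mathcal S_1\cup\mathcal S_2$.

Use a block-diagonal projection with $s$ columns per block and independent uniform unit rows. For $\beta=\mathbf e_j$, take $\alpha$ equal to row $j$ if $j$ is in the trace-constrained block, and $\alpha=0$ otherwise. In both cases the mean error is at most $1/s$.

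For a Gaussian projection, we may assume $c_A\le c_B$. Take $\beta=\mathbf e_{j(A)}$ and $\Sigma=x_Ax_A^\top+\Pi_B/s\in\mathcal S_1$. By (8) with $u_1=1$ and $u_2=r/s$, the mean error is at least $(1+ms/r)^{-1}-\eta$. This exceeds $1/2$ for small $\eta$ and large $r$. □

## 4 | CONCLUSION

Over a compact convex class of second-moment matrices, choosing a data-independent projection reduces to choosing a ridge penalty and drawing Gaussian columns from its inverse. The reduction costs at most four columns and a factor two in worst-case mean squared approximation error, and this factor cannot be lowered in general.

The results compare accuracy per column, so sparse matrices may still be faster to apply. Outside symmetric classes, the penalty comes from an existence argument, and we do not give an efficient way to compute it. The sampling term $m/n$ in Theorem 2(ii) is not claimed to be optimal. Finally, the check-loss comparison uses Gaussian designs as hard instances, so it does not cover design classes that exclude them, such as classes defined by a bounded support.

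## REFERENCES

Achlioptas, D. (2003). Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, *66*, 671–687.

Belloni, A., & Chernozhukov, V. (2011). ℓ1-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, *39*, 82–130.

Benzing, F., Gauy, M. M., Mujika, A., Martinsson, A., & Steger, A. (2019). Optimal Kronecker-sum approximation of real time recurrent learning. In *International Conference on Machine Learning*.

Della Vecchia, A., Mourtada, J., De Vito, E., & Rosasco, L. (2021). Regularized ERM on random subspaces. In *International Conference on Artificial Intelligence and Statistics*.

Dereziński, M., Liang, F., Liao, Z., & Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. In *Advances in Neural Information Processing Systems*, *33*.

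Epperly, E. N., & Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, *39*, 42–47.

Halko, N., Martinsson, P.-G., & Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, *53*, 217–288.

Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., & Gabriel, F. (2020). Implicit regularization of random feature models. In *International Conference on Machine Learning*.

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Conference on Learning Theory*.

Knight, K. (1998). Limiting distributions for L1 regression estimators under general conditions. *The Annals of Statistics*, *26*, 755–770.

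Koenker, R., & Bassett, G. (1978). Regression quantiles. *Econometrica*, *46*, 33–50.

Lacotte, J., & Pilanci, M. (2022). Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. *IEEE Transactions on Information Theory*, *68*. arXiv:2012.07054.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Lee, T., & Shraibman, A. (2009). An approximation algorithm for approximation rank. In *IEEE Conference on Computational Complexity*.

Maillard, O.-A., & Munos, R. (2012). Linear regression with random projections. *Journal of Machine Learning Research*, *13*, 2735–2772.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces Lp. *Astérisque*, *11*.

Thanei, G.-A., Heinze, C., & Meinshausen, N. (2017). Random projections for large-scale regression. In *Big and Complex Data Analysis*. Springer. arXiv:1701.05325.

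Wang, C., & Feng, X. (2024). Optimal kernel quantile learning with random features. In *International Conference on Machine Learning*. arXiv:2408.13591.

Zhou, Y., Liang, J., Hu, Y., & Lian, H. (2021). Random projections for quantile ridge regression. *Stat*, *10*(1), e386.
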